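\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Soff}{S_{\mathrm{off}}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}

\begin{document}
\title{Approximating the Optimal Mean-Payoff under Partial Observation and Bounded Adaptive Alarms Is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Continuous-time Markov chains with parametric alarms model systems with tunable timeouts, at most one of which runs at a time. We study controllers that see only a label of the state in which an alarm is set, and that choose its parameter from the whole history of labels. Nothing is assumed about connectivity or about how informative the labels are. We prove that approximating the optimal mean-payoff is EXPTIME-complete for Dirac, uniform, exponential and Weibull alarms whose scales range over intervals $[\ell,u]$ with $0<\ell<u$. Here the integer Weibull shapes and the product of $u$ with the rate of the chain are counted in unary. Near-optimal finite-state controllers are computable. The same results hold for finite partially observable Markov decision processes whose actions all have the same support. Approximation becomes impossible for the intervals $(0,1]$ and $[1,\infty)$, and also when one alarm with a compact interval is set by an adversary.
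\end{abstract}

\section{Introduction}

The \emph{mean-payoff} of a stochastic system is its long-run cost per unit of time, and \emph{timeouts} are a basic means of influencing it. Baier et al.~\cite{BDKKR} asked whether good timeouts can be computed rather than guessed. Their model is the \emph{continuous-time Markov chain with alarms (ACTMC)}. They solved the problem for strongly connected ACTMCs with \emph{localized} alarms, meaning that each alarm can be set in only one state. The state is then known whenever a timeout is chosen, and constant timeouts are optimal.

Many timeouts exist precisely because the state is not known. A sender cannot tell a lost message from a slow one, and a maintenance routine cannot see how far a server has degraded. Such systems \emph{adapt} their timeouts to what they have observed, as in exponential backoff. Optimizing them amounts to solving a partially observable Markov decision process (POMDP), and the optimal mean-payoff of a general POMDP cannot even be approximated~\cite{MHC}. We determine the complexity of the problem for timeouts. Our starting point is a side remark in \cite[Appendix~B]{BDKKR}: a parameter changes the probabilities of transitions, but never which transitions are possible.

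\smallskip\noindent\textbf{Motivating example.}
A device has one of two hidden types, each with probability $1/2$. In every cycle an exponential alarm with mean $d\in[1/9,9]$ races against an event of rate~$1$. Type~$0$ wastes the cycle if the event wins, and type~$1$ wastes it if the alarm wins. The controller sees only one diagnostic bit per cycle. This bit is $1$ with probability $1/2$ for type~$0$ and $1/2+\delta$ for type~$1$.

If $\delta=0$, every controller wastes half of the cycles on average. If $\delta\neq0$, an adaptive controller eventually learns the type and wastes one cycle in ten. So the optimum is discontinuous in the transition probabilities, even for a fixed transition graph. One cannot first round the model and then solve it, as is done in~\cite{BDKKR}. In general the hidden types are not given explicitly either. They can sit inside one strongly connected component, where events permute them, merge them or rule them out.

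\smallskip\noindent\textbf{Contribution.}
We approximate the optimal mean-payoff over all history-dependent controllers in time exponential in the size of the model and in $\log(1/\eps)$ (Theorem~\ref{thm:main}). The algorithm needs three abstract assumptions. They hold for Dirac, uniform, exponential and Weibull alarms with intervals $0<\ell<u<\infty$, under the size convention of Section~\ref{sec:actmc}. They also hold for every finite POMDP with action-independent supports (Theorem~\ref{thm:inst}). An arbitrary POMDP acquires this property when its actions \emph{tremble}, that is, when each is replaced by a uniformly random action with a given positive probability. Both problems are EXPTIME-hard (Theorem~\ref{thm:hard}). Without either bound on the intervals, or in the presence of an adversary, no approximation algorithm exists (Theorem~\ref{thm:undec}).

The upper bound has two main ingredients. First, an observation word of polynomial length sorts the hidden information into three kinds: what is forgotten, what can be learned, and what stays hidden forever. Second, a new sensitivity argument shows that beliefs can be rounded with singly exponential \emph{relative} precision, although our bound on the bias is doubly exponential.

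The controllers considered here see neither costs nor exact time stamps. The time bound concerns the optimal value. We also compute $\eps$-optimal finite-state controllers, but claim no bound on their size.

\smallskip\noindent\textbf{Related work.}
Br\'azdil et al.~\cite{BKKNR} synthesize bounded timeouts under partial observation. Their timeouts are constant and their objective is the cost of reaching a target. For mean-payoff POMDPs, finite memory suffices for $\eps$-optimality~\cite{CSZ}, which gives approximations from one side only. Two-sided approximation is known under a Doeblin condition on beliefs, which covers ergodic blind models and primitive models~\cite{CLSZ}. That condition makes the value independent of the initial belief. Approximation is EXPTIME-complete for revealing POMDPs, where states are announced with positive probability~\cite{ACL}, and reachability values are approximable for posterior-deterministic POMDPs~\cite{FGKPV}. None of these classes contains ours.

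Several tools are borrowed. Words with rectangular matrices go back to Kaijser~\cite{Kaijser}, and projective contraction to Birkhoff~\cite{Birkhoff}. Our strands are close to the transition classes of symbolic dynamics~\cite{AHJ}. The first step of Lemma~\ref{lem:word} adapts a construction of Kiefer and Mascle for unambiguous automata~\cite{KM}. Bounding a bias by concavity follows Platzman~\cite{Platzman}, and the steering rule in Lemma~\ref{lem:class} is Blackwell's~\cite{Blackwell}.

\section{Preliminaries}

Distributions are row vectors, $\|\cdot\|$ is the $\ell_1$-norm, and $\mathbf 1$ is the all-ones column. BSCC stands for bottom strongly connected component.

\subsection{Partially observed parametric ACTMCs}\label{sec:actmc}

A \emph{parametric ACTMC}~\cite{BDKKR} has a finite set of states with an initial state, a rate $\lambda$, a stochastic matrix $P$, and a finite set $A$ of alarms. Alarm $a$ is enabled in a set $S_a$ of states. These sets are disjoint, and $\Soff$ consists of the remaining states. The alarm has an interval $[\ell_a,u_a]$ and a stochastic matrix $P_a$ that is the identity outside~$S_a$.

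\emph{Delay transitions} occur at rate $\lambda$ and follow $P$. Alarm $a$ is \emph{set} when the run starts in $S_a$, enters $S_a$ from outside, or reaches $S_a$ by an alarm transition. If it is set with parameter $d$, it rings after time $dZ_a$, unless the run has left $S_a$ before. Ringing causes an \emph{alarm transition}, which follows $P_a$. The variable $Z_a$ is sampled afresh each time. It equals $1$ (Dirac), is uniform on $[0,1]$, or has tail $e^{-z^k}$ for an integer $k\geq1$ (Weibull, and exponential if $k=1$). States carry nonnegative cost rates and transitions carry nonnegative costs. The mean-payoff $\MP$ is the limit superior of accumulated cost divided by elapsed time.

A run \emph{regenerates} when it enters a state of $\Soff$ or sets an alarm. A \emph{partially observed} ACTMC also has a set of \emph{visible} states, each with a label. This set contains the initial state and all $S_a$, and it is reachable from every state. At each regeneration in a visible state, the controller receives the label and chooses a vector in $\prod_a[\ell_a,u_a]$. The vector supplies the parameter if an alarm is being set. We write $\val$ for the infimum of $\Ex[\MP]$ over all controllers.

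All data are rational and written in binary. The \emph{size} of the model is the length of this encoding plus $\lambda\max_a u_a$ plus the sum of the Weibull shapes.

\subsection{Hidden semi-Markov decision processes}

A \emph{hidden semi-MDP} has a set $S$ of $n$ states, an initial distribution, a finite set $O$ of signals, and a possibly infinite set $D$ of actions. Under action $d$, it moves from $s$ to $s'$ and emits $o$ with probability $M_{d,o}(s,s')$. This step costs $c(s,d)\in[0,1]$ and takes time $t(s,d)\in(0,1]$. A \emph{strategy} is a map $\sigma\colon O^*\to D$. It is \emph{finite-state} if a finite automaton computes it. We put
\[
\MP=\limsup_{N\to\infty}\frac{\sum_{i<N}c(s_i,d_i)}{\sum_{i<N}t(s_i,d_i)},
\qquad \val=\inf_\sigma\Ex^\sigma[\MP].
\]
A randomized strategy is a mixture of strategies and cannot do better. A POMDP is the case $t=1$ with finite $D$.

A \emph{history} is a sequence $h=(d_1,o_1)\cdots(d_m,o_m)$. Its \emph{word} is $o_1\cdots o_m$ and its matrix is $M_h=M_{d_1,o_1}\cdots M_{d_m,o_m}$. If $xM_h\ne0$, the updated belief is $x\cdot h=xM_h/\|xM_h\|$. Let
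\[
L=\{z\in\mathbb R^S: zM_h\mathbf 1=0\text{ for all histories }h\}.
\]
Distributions $x,x'$ are \emph{equivalent}, written $x\equiv x'$, if $x-x'\in L$. They then induce the same law of signals under every strategy, and $x\cdot h\equiv x'\cdot h$ whenever one side is defined.

\section{Approximating the optimal mean-payoff}

We consider the following problem.

\smallskip\noindent
\textit{Input:} A partially observed parametric ACTMC and a rational $\eps>0$ in binary.\\
\textit{Output:} A rational number within $\eps$ of $\val$.

\smallskip\noindent
Its decision version asks whether $\val$ is below a given rational threshold, under the promise that the two differ by more than $\eps$. From now on, \emph{exponential} means $2^{\mathrm{poly}}$ in the size of the input, including the requested precision.

\subsection{Three assumptions}

Observing the ACTMC at its visible regenerations yields a hidden semi-MDP with the same value (Appendix~\ref{app:inst}). The \emph{data} of an action are its matrices, costs and times. Two sets of data are \emph{$\eta$-close} if corresponding matrix entries agree up to a factor $e^{\pm\eta}$ and corresponding costs and times differ by at most $\eta$. We assume the following.
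\begin{enumerate}
\item\label{a1} The support of $M_{d,o}$ does not depend on $d$. One can compute in polynomial time a rational $p\in(0,1/2]$ that bounds all positive entries and all times from below.
\item\label{a2} Given $\eta$, one can compute in exponential time a finite set $D_\eta\subseteq D$ and $\eta$-close rational data for each of its members. Every action in $D$ is $\eta$-close to one of these rational sets of data. The exact data of members of $D_\eta$ are computable reals.
\item\label{a3} A rational basis of $L$ can be computed in polynomial time.
\end{enumerate}
Assumption~\ref{a3} supplies the only exact information that the algorithm uses. In the motivating example, it decides whether $\delta=0$.

\subsection{Strands and their classes}

By Assumption~\ref{a1}, the possible transitions form a fixed graph with edges labelled by signals. For a state $s$, a set $U$ of states and a word $u$, let $su$ and $Uu$ be the sets of states reachable by reading $u$. The word is \emph{readable} from $s$ if $su\neq\emptyset$. A set is \emph{coherent} if it is contained in $su$ for some word $u$ and some state $s$ of a BSCC. Two sets $U,U'$ are \emph{mergeable} if $Uu\cap U'u\neq\emptyset$ for some, possibly empty, word~$u$.

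\begin{lemma}\label{lem:word}
Let $\Gamma$ be a nonempty union of BSCCs. One can compute in polynomial time a word $w$ with $1\le|w|\leq2n^5$ and nonempty sets $I_k,J_k\subseteq\Gamma$, for $k=1,\dots,r$ with $r\geq1$, such that
\begin{enumerate}
\item[(a)] $sw=J_k$ for $s\in I_k$, and $sw=\emptyset$ if $s\in\Gamma$ lies in no $I_k$;
\item[(b)] no coherent set meets two of the $I_k$, and no two of the $J_k$ are mergeable.
\end{enumerate}
\end{lemma}

Apply the lemma to the union of all BSCCs. The BSCCs in which $w$ is readable form the first \emph{group}, and $w$ is its word. Remove them and repeat. The word of a group is then not readable in any later group. We call the sets $J_k$ \emph{strands} and number them consecutively across groups. They are disjoint, so there are at most $n$ of them. Put
\[
\Lambda=3n^5,\qquad q=p^\Lambda,\qquad \beta_m=2q^{-2}(1-q^2/2)^{\lfloor m/\Lambda\rfloor}.
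\]
From any state of a group and under any strategy, the word of the group occurs within $\Lambda$ steps with probability at least $q$.

For strands of the same group, write $k\sim l$ if there are equivalent distributions with supports exactly $J_k$ and $J_l$. By Lemma~\ref{lem:sim}, this is an equivalence relation and can be decided by linear programming. We call its classes simply \emph{classes}. Roughly speaking, the position inside a strand is forgotten, the class can be learned, and the strand inside a class stays hidden.

\subsection{The algorithm}

Fix a class $K$. A tuple $y=(y_k)_{k\in K}$ of pairwise equivalent distributions is \emph{aligned} if there is a word $u$ with $\supp y_k=J_ku$ for all $k\in K$. All components predict the same signals. Hence aligned tuples are the states of an MDP, in which action $d$ leads to $(y_k\cdot(d,o))_{k}$ with probability $\|y_kM_{d,o}\|$. For $\theta=(\theta^c_k,\theta^t_k)_{k\in K}$ with $\|\theta\|\leq1$, give this MDP the step cost
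\[
\theta(y,d)=\sum_{k\in K}\sum_{s\in S}y_k(s)\bigl(\theta^c_k\,c(s,d)+\theta^t_k\,t(s,d)\bigr).
\]
Its optimal average cost per step, the \emph{gain} $g_K(\theta)$, does not depend on the initial tuple (Lemma~\ref{lem:bias}). For $\alpha\in\mathbb R_{\geq0}^K$ define
\[
\calR_K=\{\zeta:\langle\theta,\zeta\rangle\geq g_K(\theta)\text{ whenever }\|\theta\|\leq1\},
\qquad
\varphi_K(\alpha)=\min_{\zeta\in\calR_K}\sum_{k\in K}\alpha_k\frac{\zeta^c_k}{\zeta^t_k}.
\]
The set $\calR_K$ describes the costs and times per step that can be achieved in all strands of $K$ simultaneously.

The weights $\alpha$ are determined by an opening phase of $2T$ steps. A run gets the \emph{tag} $k$ if three conditions hold: after $T$ steps it is in the group of $J_k$, the word of this group occurs within the next $T$ signals, and the first such occurrence ends in $J_k$. Let $\alpha_k$ be the conditional probability of tag $k$ given the first $2T$ signals, and put
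\[
v_T=\inf_\sigma\Ex^\sigma\Bigl[\sum\nolimits_K\varphi_K\bigl((\alpha_k)_{k\in K}\bigr)\Bigr].
\]

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute the groups, strands and classes.
\item For each class $K$ and each $\theta$ in a fine grid, approximate $g_K(\theta)$ by solving a finite MDP whose states are tuples rounded with small relative error.
\item From these gains, obtain approximations of $\calR_K$ and $\varphi_K$.
\item Choose the least $T$ with $3\beta_T/p\leq\eps/2$. Return an $\eps/2$-approximation of $v_T$, computed by backward induction on a grid of beliefs.
\end{enumerate}

\begin{theorem}[Correctness of Algorithm 1]\label{thm:main}
For hidden semi-MDPs satisfying Assumptions~\ref{a1}--\ref{a3}, Algorithm~1 approximates $\val$ within $\eps$ in exponential time. Moreover, an $\eps$-optimal finite-state strategy exists and is computable.
\end{theorem}

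\begin{proof}[Sketch]
After the opening phase, the belief is close to a mixture of components of aligned tuples. No continuation does better than $\varphi_K$ on class $K$. Conversely, the controller can identify the class in finitely many steps, which do not affect the mean-payoff, and then approach $\varphi_K$. Hence $|\val-v_T|\leq3\beta_T/p$.

The difficult step is the second. Signals permute the strands of a class, and our bound $H$ on the bias is therefore doubly exponential. A standard error analysis would require precision $1/H$. We instead add a small convex function of the bias to the bias itself. Its curvature pays for the rounding errors exactly where the bias fluctuates. The full proof is in Appendix~\ref{app:main}.\qed
\end{proof}

The next theorem is proved in Appendix~\ref{app:inst}.

\begin{theorem}\label{thm:inst}
Assumptions~\ref{a1}--\ref{a3} hold for
\begin{enumerate}
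\item[(a)] the partially observed ACTMCs of Section~\ref{sec:actmc}, with the size defined there, if $0<\ell_a<u_a$ for all alarms;
\item[(b)] finite rational POMDPs in which the support of $M_{d,o}$ does not depend on $d$, in particular those whose actions tremble with a positive rational probability.
\end{enumerate}
\end{theorem}

\section{Lower bounds}

We first show how one alarm simulates a POMDP $\calP$ with actions $1,\dots,m$ and an absorbing target. The ACTMC has $\lambda=1$ and one Dirac alarm, enabled everywhere. Its state consists of a state of $\calP$, a phase $i\in\{1,\dots,m\}$, a flag and a label. A delay transition raises the flag. An alarm transition executes action $i$ of $\calP$ if the flag is raised. It then lowers the flag and advances the phase cyclically. The new label tells whether an action was executed and, if so, gives its signal. The cost rate is $0$ in the target and $1$ elsewhere.

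Let $\mathrm{reach}(\calP)$ be the supremum probability of reaching the target. Under any controller, the executed actions follow a randomized strategy of $\calP$. Therefore
\begin{equation}\label{eq:low}
\val\geq1-\mathrm{reach}(\calP).
\end{equation}
Conversely, suppose a strategy of $\calP$ reaches the target within $N$ steps with probability $x$. Given the interval $[\ell,1]$, use timeout $1$ in the phase of the desired action and $\ell$ in all other phases. A simulated step takes at most $2m$ phases on average, and each phase executes an unwanted action with probability at most $\ell$. Hence
\begin{equation}\label{eq:up}
\val\leq1-x+2mN\ell.
\end{equation}

\begin{theorem}\label{thm:hard}
For both classes of Theorem~\ref{thm:inst}, distinguishing $\val\leq1/4$ from $\val\geq3/4$ is EXPTIME-hard. For ACTMCs this holds with one Dirac alarm and $\lambda=u_a=1$. Thus both approximation problems are EXPTIME-complete.
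\end{theorem}

\begin{proof}
Every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$ whose verifier uses logarithmic space and polynomial time~\cite{GKR}. By padding, every language in EXPTIME has such a proof with a one-tape verifier that uses polynomially many cells, say $z$, and exponentially many steps.

We simulate this verifier by a POMDP $\calP$ of polynomial size that checks one random cell, as in~\cite{DS}. The control state, the head position and the coins are visible. The hidden state holds a uniformly chosen cell and its content. An action supplies the prover's next bit and a claim about the scanned symbol, and the simulation proceeds according to the claim. A false claim about the hidden cell leads to a sink, as does rejecting or leaving the tape. After acceptance the simulation restarts with a fresh cell. After $4z$ acceptances it enters the target.

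On a positive instance, truthful play reaches the target surely within an exponential number $N$ of steps. Consider a negative instance. The transcript that a strategy produces as long as it is not caught is independent of the hidden cell. It is both truthful and accepting with probability at most $1/2$. Its first false claim, if there is one, is caught with probability $1/z$. So each repetition succeeds with probability at most $1-1/(2z)$, and $\mathrm{reach}(\calP)\leq e^{-2}<1/4$.

Now apply \eqref{eq:low} and \eqref{eq:up} with $\ell=1/(8mN)$. For POMDPs, use $\calP$ itself with cost $1$ outside the target and trembling probability $1/(4N)$.\qed
\end{proof}

In the last result we also consider an alarm that is set by an \emph{adversary}, who sees the same labels as the controller. The value is then the infimum over controllers of the supremum over adversaries of $\Ex[\MP]$.

\begin{theorem}\label{thm:undec}
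No algorithm approximates the value of partially observed ACTMCs within $1/6$ in any of the following settings.
\begin{enumerate}
\item[(a)] There is one Dirac alarm, and its interval is $(0,1]$.
\item[(b)] There is one Dirac alarm, and its interval is $[1,\infty)$.
\item[(c)] There are two exponential alarms with compact intervals in $(0,\infty)$, and one is set by an adversary. This holds whether or not the controller sees the adversary's choices.
\end{enumerate}
\end{theorem}

\begin{proof}
It is undecidable to distinguish $\mathrm{reach}(\calP)>3/4$ from $\mathrm{reach}(\calP)\leq1/4$~\cite{MHC}. In case (a), \eqref{eq:low} and \eqref{eq:up} give $\val=1-\mathrm{reach}(\calP)$. In case (b), let the alarm execute the action when the flag is \emph{not} raised. Long timeouts then suppress unwanted actions, and the same equality follows.

For (c), recall that it is undecidable whether a rational probabilistic automaton accepts some word $u$ with probability $\mathrm{acc}(u)>1/2$~\cite{Paz}. After mixing the automaton with a fair coin, we may assume $\mathrm{acc}\geq1/4$. Our ACTMC has $\lambda=1$. It draws a hidden fair bit, the \emph{type}, and then repeats the following round.
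\begin{enumerate}
\item It shows a random word $u$, drawing letters uniformly and stopping with probability $1/2$ at each step. A hidden run of the automaton on $u$ yields an acceptance bit $X$.
\item The adversary's alarm, with mean $d\in[1/3,1]$, races against a delay transition. Let $Y=1$ if the delay transition wins. This has probability $d/(1+d)\in[1/4,1/2]$.
\item It shows $X$ if the type is $0$, and $Y$ if the type is $1$.
\item A similar race with the controller's alarm, with mean in $[1/9,9]$, yields a \emph{guess}. A pause of mean length $1000$ follows, with cost rate $1$ if the guess differs from the type.
\end{enumerate}
There are no other costs, and the labels reveal nothing else. The rest of a round takes expected time at most $10$. So $\MP$ is almost surely between $0.99$ and $1$ times the upper frequency of wrong guesses.

If $\mathrm{acc}\leq1/2$ everywhere, the adversary chooses $d/(1+d)=\mathrm{acc}(u)$. The guesses are then independent of the type, and the value is at least $0.49$. Now suppose $\mathrm{acc}(u)>1/2$ for some $u$. The controller records how often the shown bit is $1$ in rounds with this word. For type $0$ this frequency tends to $\mathrm{acc}(u)$. For type $1$ its limit superior is at most $1/2$ against every adversary. Comparing it with the midpoint gives the right type in all but finitely many rounds, so the value is at most $0.1$.\qed
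\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:word}}

All states in this proof belong to $\Gamma$. By a search in the graph of pairs, coherence of a pair and mergeability have witnessing words shorter than $n^2$, which can be found in polynomial time. Images of coherent sets are coherent.

We first construct, for every state $s$, a word $z_s$ with $|z_s|\leq2n^3$ such that
\begin{equation}\label{eq:focus}
sz_s\neq\emptyset,\quad\text{and}\quad s'z_s\in\{\emptyset,sz_s\}\text{ whenever }\{s,s'\}\text{ is coherent.}
\end{equation}
Start with the empty word $v$. Suppose some coherent pair $\{s,s'\}$ has $s'v\not\subseteq sv$. Walking from $s$ to a common ancestor of the pair gives a word $u$ with $su\supseteq\{s,s'\}$ and $|u|\leq n^2+n-2$. Replace $v$ by $uv$, which strictly enlarges $sv$. After fewer than $n$ rounds we have $|v|\leq n^3$, $s\in sv$, and $s'v\subseteq sv$ for all coherent pairs $\{s,s'\}$.

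The same construction in the reversed graph on $\Gamma$ gives a word $v'$ with $|v'|\le n^3$ and $s\in sv'$. It has the following property: if $s'v'$ contains a state mergeable with $s$, then it contains $s$. Put $z_s=v'v$. Let $\{s,s'\}$ be coherent, and let $s_1\in s'v'$ and $s_2\in s_1v$. Then $\{s,s_1\}$ is coherent, so $s_2\in sv$. Thus $s_1$ is mergeable with $s$, and so $s\in s'v'$. Hence $s'z_s=sv$ whenever $s'z_s\ne\emptyset$. This proves~\eqref{eq:focus}.

Now let $w$ be a single letter readable in $\Gamma$. Call a pair $\{s_1,s_2\}$ \emph{open} if $s_1w$ and $s_2w$ are nonempty and different. Apply the following rules as long as possible.
\begin{itemize}
\item If an open pair is coherent, append $z_s$ to $w$, for some $s\in s_1w$.
\item If $s_1w$ and $s_2w$ are mergeable for an open pair, append $uz_s$, where $s\in s_1wu\cap s_2wu$ and $|u|<n^2$.
\end{itemize}
By \eqref{eq:focus}, each rule closes the pair and keeps $s_1w$ nonempty. A pair that is not open never becomes open. So there are at most $n(n-1)/2$ rounds, and $|w|\leq2n^5$. Let $J_1,\dots,J_r$ be the distinct nonempty sets $sw$, and put $I_k=\{s:sw=J_k\}$. Property (b) holds because no rule applies.\qed

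\subsection{Forgetting and learning}

Fix a group with word $w$. For nonnegative vectors with the same nonempty support, let
\[
\rho(x,x')=\ln\max_s\frac{x(s)}{x'(s)}-\ln\min_s\frac{x(s)}{x'(s)},
\]
where $s$ ranges over the support. This is Hilbert's projective distance. Multiplying both vectors by a nonnegative matrix replaces the ratios by weighted averages, so it does not increase $\rho$. The entries of two distributions agree up to the factor $e^{\pm\rho}$, and their total variation distance is at most $\rho$.

For a word $u$, put $\beta(u)=q^{-2}(1-q)^{j-1}$, where $j$ is the largest number of disjoint occurrences of $w$ in $u$. Note that $\beta(u)>1$ if $j=0$. Suppose that each successive window of $\Lambda$ letters of a random word $u$ of length $m$ contains $w$ with conditional probability at least $q/2$. Conditioning on one window at a time gives
\begin{equation}\label{eq:blur}
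\Ex[\beta(u)]\leq\beta_m.
\end{equation}
This applies to the signals generated from any state of the group under any strategy.

\begin{lemma}\label{lem:forget}
Let $x,x'$ be distributions on a common coherent subset of the group. Let $h$ be a history whose word $u$ contains $w$, with $xM_h\neq0$ and $x'M_h\neq0$. Then $x\cdot h$ and $x'\cdot h$ have the same support, their positive entries are at least $p^{|u|}/n$, and $\rho(x\cdot h,x'\cdot h)\leq\beta(u)$.
\end{lemma}

\begin{proof}
At each occurrence of $w$, the two current vectors meet only one set $I_l$. The matrix $M$ of that occurrence has entries in $[p^{|w|},1]$ on $I_l\times J_l$. After the first occurrence, both vectors therefore have support $J_l$, and their normalized entries are at least $p^{|w|}/n$. Each later step reduces this bound by at most a factor~$p$.

At that point the ratios of the two vectors lie in an interval $[a,aq^{-2}]$. At a later occurrence, let $\bar x$ be the current second vector. Each new ratio is an average of the old ones, in which $s\in I_l$ has weight
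\[
\frac{\bar x(s)M(s,s')}{(\bar xM)(s')}\geq q\,\frac{\bar x(s)}{\bar x(I_l)}.
\]
The lower bounds sum to $q$ and do not depend on $s'$. So the interval of ratios shrinks by the factor $1-q$, and its left end does not decrease. The claim follows from $\ln z\leq z-1$.\qed
\end{proof}

For every word $u$, the set $J_ku$ is coherent. Hence $J_kuw$ is empty or a strand $J_l$, and in the second case we write $\pi_u(k)=l$. Since strands are not mergeable, $\pi_u$ is a partial injection. Also $\pi_{uwv}=\pi_v\circ\pi_u$.

\begin{lemma}\label{lem:sim}
Let $k$ be the index of a strand and put $K=\{l:k\sim l\}$.
\begin{enumerate}
\item[(a)] For every word $u$ and $s\in J_ku$ there is a word $v$ with $|v|\leq2^{n^2}$ such that $vw$ is readable from $s$ and $\pi_{uv}$ is the identity on $K$.
\item[(b)] Let $J_l$ be a strand of the same group. If, for some word $u$, a distribution on $J_ku$ is equivalent to a distribution on $J_lu$, then $l\in K$.
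\item[(c)] There is an aligned tuple $y^*$ with $\supp y^*_l=J_l$ for all $l\in K$. In particular, $\sim$ is an equivalence relation.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v_0$ lead from $s$ to $I_k$, so that $\pi_{uv_0}(k)=k$. Histories preserve equivalence, so $\pi_{uv_0}$ is defined on $K$ and maps $K$ into $K$. Being injective, it permutes $K$, say with order $m$. Take $v=v_0(wuv_0)^{m-1}$. Then replace $v$ by a shortest word inducing the same relation on states.

(b) Apply (a) to a state in the support of the first distribution, and update both distributions by a history with word $vw$. The results are equivalent and have supports $J_k$ and $J_{l'}$, where $l'=\pi_{uv}(l)$. Thus $l'\in K$ and $\pi_{uv}(l')=l'$. Injectivity gives $l=l'$.

(c) Apply (a) with the empty word $u$, and let $h$ be a history with word $vw$. For $l\in K$, the matrix $M_h$ maps vectors on $J_l$ to vectors on $J_l$. Each row of its restriction to $J_l$ is zero or positive, and some row is positive. By the Perron--Frobenius theorem there is a distribution $y^*_l$ with support $J_l$ and $y^*_l\cdot h=y^*_l$. Let $x\equiv x'$ witness $k\sim l$. By Lemma~\ref{lem:forget}, the equivalent distributions $x\cdot h^j$ and $x'\cdot h^j$ converge to $y^*_k$ and $y^*_l$. So $y^*_k\equiv y^*_l$ for all $l\in K$.\qed
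\end{proof}

By (b), $k\sim l$ holds if and only if some distributions $x$ on $J_k$ and $x'$ on $J_l$ satisfy $x-x'\in L$. By Assumption~\ref{a3}, this is a rational linear program.

\begin{lemma}\label{lem:learn}
Consider aligned tuples for several distinct classes, where tuples of the same group have supports given by a common word $u$. Suppose the process starts from a component of one of them. Then a strategy of finite length identifies the class with arbitrarily small error probability.
\end{lemma}

\begin{proof}
The \emph{affinity} of two laws $\mu,\nu$ on words of equal length is $\sum_v\sqrt{\mu(v)\nu(v)}$. It never increases as more signals are observed. The error probability of the maximum-likelihood guess is at most the sum of the pairwise affinities. So it suffices to make these small for one pair of classes after another.

If the classes lie in different groups, the word of the earlier group occurs almost surely under one hypothesis and never under the other.

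Otherwise choose indices $k$ and $l$ from the two classes. There are finitely many pairs $(J_ku,J_lu)$. By Lemma~\ref{lem:sim}(b) and compactness, there are $\delta>0$ and a finite set of histories with the following property. For all $u$ and all distributions $x$ on $J_ku$ and $x'$ on $J_lu$, some $h$ in the set has $|(x-x')M_h\mathbf 1|\geq\delta$. As long as both hypotheses are possible, play the actions of such an $h$ for the two current beliefs. The conditional laws of the next signals have total variation distance at least $\delta$. So each repetition multiplies the affinity by at most $\sqrt{1-\delta^2}$.\qed
\end{proof}

\subsection{The long-run behavior of a class}

Fix a class $K$ and a vector $\theta$ with $\|\theta\|\le1$. Let $C_N$ be the total cost of $N$ steps in the MDP on aligned tuples, and let $y^N$ be the tuple reached. Put
\[
\Lambda'=2^{n^2}+\Lambda,\qquad \bar\tau=\Lambda'p^{-\Lambda'},\qquad H=8n\bar\tau/q.
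\]

\begin{lemma}\label{lem:bias}
There is a number $g=g_K(\theta)$ with $|\inf_\sigma\Ex^\sigma_y[C_N]-Ng|\leq H$ for all $N$ and all aligned $y$. For each $\eps\in(0,1/2]$ there is a function $f$ from aligned tuples to $[0,H]$ such that, for all $y,\tilde y,N$,
\begin{gather}
|f(y)-f(\tilde y)|\leq(H/\eps)\max_k\|y_k-\tilde y_k\|,\label{eq:lip}\\
\bigl|\inf_\sigma\Ex^\sigma_y[C_N+f(y^N)]-f(y)-Ng\bigr|\leq2\eps N.\label{eq:bell}
\end{gather}
\end{lemma}

\begin{proof}
Let $V$ be the optimal cost with discount factor $\gamma<1$, and put $m=\inf V$. The discounted cost of a fixed strategy is the restriction of a linear function of $y$, because it can be computed separately from each initial state of each component. So $V$ is concave, and it has Lipschitz constant $1/(1-\gamma)$ for the norm in \eqref{eq:lip}.

Let $\tau$ be the first time at which the signals end with $w$ and the supports are $(J_k)_{k\in K}$. By Lemma~\ref{lem:sim}(a), $\Ex[\tau]\leq\bar\tau$ under every strategy. The cost of the first $\tau$ steps and the quantity $(1-\gamma^\tau)V(y^\tau)$ are both at most $\tau$ in absolute value.

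Start from a tuple that nearly minimizes $V$ and play nearly optimally. Some tuple $y$ reached at time $\tau$ must then have $V(y)\leq m+3\bar\tau$. Its positive entries are at least $q/n$. Let $\tilde y$ be any aligned tuple with supports $(J_k)_k$, and put $a=q/(2n)$. Then $y=a\tilde y+(1-a)\hat y$ for an aligned tuple $\hat y$. Concavity gives $V(y)-m\geq a(V(\tilde y)-m)$, so $V(\tilde y)\leq m+6n\bar\tau/q$. From an arbitrary tuple, waiting until $\tau$ adds at most $2\bar\tau$. Hence $f=V-m$ takes values in $[0,H]$.

With $g_\gamma=(1-\gamma)m$, the Bellman equation reads
$f(y)+g_\gamma=\inf_d(\theta(y,d)+\gamma\Ex[f(y^1)])$.
Dropping the factor $\gamma$ and iterating gives
\[
\bigl|\inf_\sigma\Ex^\sigma_y[C_N+f(y^N)]-f(y)-Ng_\gamma\bigr|\leq N(1-\gamma)H.
\]
Any limit point $g$ of $g_\gamma$ as $\gamma\to1$ satisfies the first claim. Letting $N\to\infty$ then shows $|g-g_\gamma|\leq(1-\gamma)H$. Finally take $\gamma=1-\eps/H$.\qed
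\end{proof}

An $N$-step strategy played from $y$ yields, for each $k\in K$, a pair consisting of the expected cost and time per step from $y_k$. Let $\calR^N(y)$ be the closed convex hull of the resulting vectors. The minimum of $\langle\theta,\cdot\rangle$ on this set is $\inf_\sigma\Ex^\sigma_y[C_N]/N$. By Lemma~\ref{lem:bias} and convex separation, the sets $\calR^N(y)$ converge to $\calR_K$, and their Hausdorff distance from $\calR_K$ in the maximum norm is at most $H/N$. In particular, $\calR_K$ is a nonempty compact convex subset of $([0,1]\times[p,1])^K$.

\begin{lemma}\label{lem:class}
Let $y$ be an aligned tuple for $K$.
\begin{enumerate}
\item[(a)] For all $\alpha\in\mathbb R_{\geq0}^K$ and all strategies $\sigma$, we have $\sum_k\alpha_k\Ex^\sigma_{y_k}[\MP]\geq\varphi_K(\alpha)$.
\item[(b)] For all $\zeta\in\calR_K$ and $\eps>0$, some finite-state strategy $\sigma$ has $\Ex^\sigma_s[\MP]\leq\zeta^c_k/\zeta^t_k+\eps$ for all $k\in K$ and $s\in\supp y_k$.
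\end{enumerate}
\end{lemma}

\begin{proof}
Divide the first $B^2$ steps of a strategy into $B$ blocks of length $B$. Let $X^j$ be the pair of average cost and average time in block $j$. Let $\mu^j\in\calR^B(y^{jB})$ be the vector of the strategy played in that block. It is determined by the earlier signals.

Start in any $s\in\supp y_k$, and condition on the states and signals up to the beginning of block $j-1$. Let $x$ be the point mass at the current state, and let $h$ be the history of block $j-1$. Given $h$, the state at the end of this block has law $x\cdot h$, whereas $\mu^j_k$ is computed from $y^{(j-1)B}_k\cdot h$. By Lemma~\ref{lem:forget} and \eqref{eq:blur}, each coordinate of $X^j-\mu^j_k$ has conditional mean at most $\beta_B$ in absolute value. These coordinates lie in $[-1,1]$. Expanding the square therefore gives, in each coordinate,
\begin{equation}\label{eq:var}
\Ex_s\Bigl[\Bigl(\frac1B\sum\nolimits_{j<B}(X^j-\mu^j_k)\Bigr)^2\Bigr]\leq\frac3B+\beta_B.
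\end{equation}

(a) The average of the $\mu^j$ is within $H/B$ of a point $\zeta\in\calR_K$ that depends only on the signals. The signals have the same law for all $k$, so $\sum_k\alpha_k\Ex_{y_k}[\zeta^c_k/\zeta^t_k]\geq\varphi_K(\alpha)$. The ratio is Lipschitz on $[0,1]\times[p,1]$. By \eqref{eq:var}, the same inequality holds up to $o(1)$ for the ratio of cost to time after $B^2$ steps. Let $B\to\infty$ and apply the reverse Fatou lemma.

(b) We define a \emph{plan} of $B^2$ steps for the initial tuple $y^*$. Before block $j$, choose $\zeta^j\in\calR^B(y^{jB})$ within $H/B$ of $\zeta$, and put $\Delta_j=\sum_{i<j}(\mu^i-\zeta^i)$. As $\zeta^j$ lies in the closed convex hull of the available vectors, some block strategy has $\langle\Delta_j,\mu^j-\zeta^j\rangle\leq1$. Play it. By induction, $\|\Delta_B\|_2^2\leq(2n+2)B$ on every run. Together with \eqref{eq:var}, this shows that from every $s\in J_k$ the average cost and time during the plan tend to $\zeta_k$ in $L^1$ as $B\to\infty$.

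The strategy keeps track of the supports of the current tuple. It plays a fixed action until they equal $(J_k)_k$, executes the plan, and repeats. This needs finite memory. Each wait has expected length at most $\bar\tau$, independently of $B$. The long-run averages of cost and time exist almost surely, since the resulting Markov chain is finite. They thus tend to $\zeta_k$ in $L^1$ as $B\to\infty$.\qed
\end{proof}

\subsection{Reduction to the opening phase}

\begin{lemma}\label{lem:open}
For all $T$ we have $|\val-v_T|\leq3\beta_T/p$. Moreover, $\val$ is the infimum of $\Ex^\sigma[\MP]$ over finite-state strategies.
\end{lemma}

\begin{proof}
Condition on the first $2T$ signals and on tag $k$. Let $u$ consist of the last $T$ of these signals. Let $h$ be the history that follows the first occurrence in $u$ of the word of the group. The current state has law $x\cdot h$ for some $x$ with support $J_k$. By Lemma~\ref{lem:forget}, its total variation distance from $y^*_k\cdot h$ is at most $\beta(u)/(1-q)\leq2\beta(u)$.

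Modify the process at time $2T$ as follows. A run with tag $k$ has its state redrawn from $y^*_k\cdot h$, and an untagged run receives payoff $0$. The probability of being outside all BSCCs at time $T$ is at most $\beta_T$. An untagged run that is inside a group at time $T$ has $\beta(u)>1$. By \eqref{eq:blur}, the two processes can be coupled so that they differ with probability at most $3\beta_T$. Now $\MP$ lies in $[0,1/p]$ and does not depend on any finite prefix. So the expected payoff of every strategy changes by at most $3\beta_T/p$.

In the modified process, every strategy has expected payoff at least $v_T$ by Lemma~\ref{lem:class}(a). Conversely, play a nearly optimal opening for $v_T$, identify the class $K$ by Lemma~\ref{lem:learn}, and apply Lemma~\ref{lem:class}(b) to a minimizer $\zeta$ for $\varphi_K((\alpha_k)_{k\in K})$. This strategy is finite-state, and its expected payoff is arbitrarily close to $v_T$. The first claim follows. For the second, let $T\to\infty$.\qed
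\end{proof}

\subsection{Computation of the gain}

\begin{lemma}\label{lem:gain}
Given $K$, a rational $\theta$ with $\|\theta\|\leq1$, and $\eps\in(0,1/2]$, one can approximate $g=g_K(\theta)$ within $9\eps$ in exponential time.
\end{lemma}

\begin{proof}
\emph{Parameters.} For a block length $W$ put
\begin{gather*}
\xi=\frac{p^W}{2n},\qquad Q=\bigl((n+1)(\lceil\log_2(1/\xi)\rceil+1)\bigr)^n,\\
b=\frac{\eps}{Q\lceil\log_2(1+H)\rceil},\qquad \kappa=\frac b{100},\qquad \eta=\frac\kappa{3W^2}.
\end{gather*}
Choose $W$ with $\beta_W\leq(\kappa/H)^2$ by repeated doubling. The numbers $1/q$ and $\log H$ are exponential, while $\log(1/\kappa)$ is bounded by a polynomial plus $n\log W$. So $W$ is exponential, and so are $Q$ and $1/\eta$.

Call a block with word $u$ \emph{good} if $\beta(u)\leq\kappa/H$. A good block contains $w$. Whenever \eqref{eq:blur} applies, Markov's inequality shows that a block is bad with probability at most $\kappa/H$.

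\smallskip\noindent\emph{The finite MDP.} A state of the MDP $\calF$ consists of a step counter modulo $W$ and a tuple $(x_k)_{k\in K}$ of vectors whose positive entries are powers of $1/(1+\eta)$. Its actions are those of $D_\eta$, with their rational data. Costs are computed from the normalized $x_k$, and signal probabilities from one fixed normalized component. After a signal, every $x_k$ is updated, normalized and rounded down entrywise. If some positive entry is below $\xi$ at the end of a block, all $x_k$ are \emph{reset} to the rounded uniform distributions on their supports. Initially $x_k$ is the rounded uniform distribution on $J_k$.

The supports are always $(J_ku)_k$ for the word $u$ read so far, so they are nonempty and disjoint. Positive entries never fall below $\xi p^W/2$. Hence $\calF$ has exponential size. Its optimal average cost can be computed in exponential time by linear programming~\cite{Puterman}. We show that this cost is within $9\eps$ of $g$.

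\smallskip\noindent\emph{Comparison with exact tuples.} Accompany each step of $\calF$ by an action in $D$ that is $\eta$-close to the rational data used. Let $y$ be the exact aligned tuple obtained from $y^*$ with these actions and the signals of $\calF$.

Relative to an exact update, one step of $\calF$ introduces an error of at most $3\eta$ in $\rho$. Within a block, the signal probabilities of $\calF$ thus agree up to $e^{\pm3\eta W}$ per step with those of the exact process started from the same normalized vector. Over a whole block the factor is $e^{\pm\kappa}$. So \eqref{eq:blur} also applies to $\calF$.

By Lemma~\ref{lem:forget}, no reset occurs at the end of a good block. At that point the positive entries of $y$ are at least $\xi$, and $\rho(x_k,y_k)\leq2\kappa$ for all $k$. Consider the next block, under any strategy. Write $\widehat\Ex$ and $\widehat C$ for expectation and block cost in $\calF$. Write $\Ex$ and $C$ for the same quantities in the exact MDP started from $y$. The probabilities of words agree up to $e^{\pm3\kappa}$, and step costs differ by at most $4\kappa$. Therefore, for every function $X$ of the word of the block,
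\begin{equation}\label{eq:rel}
|\widehat\Ex X-\Ex X|\leq4\kappa\,\Ex|X|,\qquad |\widehat\Ex\widehat C-\Ex C|\leq8\kappa W.
\end{equation}

Take $f$ from Lemma~\ref{lem:bias}. Let $y'$ be the exact tuple after this block, and put
\[
\Delta=f(y')-f(y),\qquad a=\Ex|\Delta|.
\]
By \eqref{eq:rel}, rounding changes the mean of $\Delta$ by up to $4\kappa a$. The only a priori bound on $a$ is $H$, so this error needs to be compensated.

\smallskip\noindent\emph{Cells.} Partition the aligned tuples whose positive entries are at least $\xi$ into at most $Q$ \emph{cells}, such that tuples in one cell have the same supports and entries within a factor $2$. Let $f_Z$ be the supremum of $f$ on the cell $Z$. We claim that the cell $Z$ of $y$ satisfies
\begin{equation}\label{eq:cell}
0\leq f_Z-f(y)\leq2a+5W.
\end{equation}
Let $\tilde y\in Z$, and play the same block strategy from $\tilde y$, ending in $\tilde y'$. By \eqref{eq:bell}, $f(\tilde y)\leq3W+\Ex_{\tilde y}[f(\tilde y')]$. On a good word, Lemma~\ref{lem:forget} and \eqref{eq:lip} give $|f(\tilde y')-f(y')|\leq2\kappa/\eps\leq1$. Bad words contribute at most $\kappa\le1$ to the mean of this difference. Every word is at most twice as likely from $\tilde y$ as from $y$, so $\Ex_{\tilde y}[\Delta]\leq2a$. Thus $f(\tilde y)\leq f(y)+2a+3W+2$, which proves~\eqref{eq:cell}.

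\smallskip\noindent\emph{A convex correction.} Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(z)=1/(1+|z|)$, and let
\[
\Phi(z)=b\sum\nolimits_Z\psi(z-f_Z).
\]
The function $\Phi$ is convex, and $|\Phi'|\leq\eps$ on $[0,H]$ by the choice of $b$. Write
\[
\Phi(f(y'))-\Phi(f(y))=\Phi'(f(y))\,\Delta+R.
\]
Every cell contributes a nonnegative amount to $R$. Keeping only the cell of $y$ and using \eqref{eq:cell}, Taylor's formula gives $R\geq b\Delta^2/(2(6W+2a+|\Delta|))$. The right side is convex in $|\Delta|$. By Jensen's inequality,
\begin{equation}\label{eq:curv}
\widehat\Ex R\geq\tfrac12\Ex R\geq\frac{b\,a^2}{12(2W+a)}\geq\frac b{12}(a-2W)\geq8\kappa a-\frac{bW}6 .
\end{equation}

\smallskip\noindent\emph{Lower bound.} Take any deterministic strategy of $\calF$, accompanied by its own actions. Use the potential $f+\Phi(f)$, evaluated at the exact tuple. Over the block it changes by $\omega\Delta+R$, where $\omega=1+\Phi'(f(y))\in[1-\eps,1+\eps]$. By \eqref{eq:rel}, $\omega\widehat\Ex\Delta\geq\omega\Ex\Delta-8\kappa a$, and \eqref{eq:curv} cancels the last term. Hence
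\[
\widehat\Ex[\widehat C+\omega\Delta+R]\geq\Ex C+\omega\Ex\Delta-\eps W.
\]
By \eqref{eq:bell}, $\Ex\Delta\geq Wg-\Ex C-2\eps W$, and this lower bound is at most $3W$ in absolute value. So the expected block cost plus the change of potential is at least $W(g-6\eps)$.

\smallskip\noindent\emph{Upper bound.} In each block, use \eqref{eq:bell} to choose a strategy for the exact tuple with $\Ex[C+\Delta]\leq Wg+3\eps W$. In $\calF$, play rational data that are $\eta$-close to its actions. Use the potential $f-\Phi(f)$ and put $\omega=1-\Phi'(f(y))$. The same calculation gives
\[
\widehat\Ex[\widehat C+\omega\Delta-R]\leq\Ex C+\omega\Ex\Delta+\eps W\leq W(g+8\eps).
\]

Both potentials vary by at most $2H$. After a bad block, the two bounds can therefore fail by at most $3W+2H$. This happens with probability at most $\kappa/H$, which costs at most $5\kappa W\leq\eps W$ per block in expectation. Summing over the blocks and letting their number tend to infinity proves the lemma.\qed
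\end{proof}

\subsection{Running time and synthesis}

Step 1 of Algorithm~1 takes polynomial time. The function $g_K$ is $1$-Lipschitz. The distance of a point $\zeta$ from $\calR_K$ in the maximum norm is $\max_{\|\theta\|\leq1}(g_K(\theta)-\langle\theta,\zeta\rangle)$. The dimension is at most $2n$. Hence Lemma~\ref{lem:gain}, applied on a grid of vectors $\theta$, and a search over a grid of points $\zeta$ approximate $\calR_K$ and $\varphi_K$ to any exponential precision in exponential time.

For step 4, extend the hidden state by the tag and by the progress made in matching the word of the group. There are polynomially many extended states. Then $v_T$ is the value of a partially observed problem with the exponential horizon $2T$. Its terminal cost is an infimum of linear functions of the belief with coefficients in $[0,1/p]$. The same holds for all value functions of backward induction, so they are $(1/p)$-Lipschitz. Using the rational data of $D_\eta$ and rounding beliefs within $\ell_1$-distance $\eta$ therefore causes a total error $O(T\eta/p)$. An exponentially small $\eta$ suffices, and the grid has exponential size. By Lemma~\ref{lem:open}, the output is within $\eps$ of $\val$.

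Finally, a finite-state strategy induces a finite Markov chain whose graph does not depend on the actions chosen. Its expected mean-payoff is a continuous, computable function of the data of these actions. By Lemma~\ref{lem:open} and Assumption~\ref{a2}, the finite-state strategies over the sets $D_{1/j}$, $j\geq1$, come arbitrarily close to $\val$. Enumerate them and approximate their payoffs until one is certified to be within $\eps$ of $\val$.\qed

\section{Proof of Theorem~\ref{thm:inst}}\label{app:inst}

For (b), Assumptions~\ref{a1} and~\ref{a2} are immediate. The space $L$ is the annihilator of the smallest space that contains $\mathbf 1$ and is closed under all $M_{d,o}$. It is computed in at most $n$ rounds of linear algebra~\cite{Tzeng}. If actions tremble, each $M_{d,o}$ is a positive combination of the original matrices of all actions, so its support does not depend on $d$. We turn to (a).

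\smallskip\noindent\textbf{The hidden semi-MDP.}
Its states are the visible states, its signals are the labels, and $D=\prod_a[\ell_a,u_a]$. Let $G_a$ agree with $\lambda(P-\mathrm{Id})$ on the rows in $S_a$ and vanish on the other rows. Let $U$ be the rational matrix giving the distribution of the first visible state reached by delay transitions, with unit rows at visible states. The next visible regeneration after $s$ has the distribution
\[
\Pi_d(s,\cdot)=
\begin{cases}
\bigl(\Ex[e^{d(a)Z_aG_a}]\,P_aU\bigr)(s,\cdot)&\text{if }s\in S_a,\\
(PU)(s,\cdot)&\text{if }s\in\Soff.
\end{cases}
\]
The matrix $M_{d,o}$ keeps the columns of $\Pi_d$ with label $o$ and is zero elsewhere. Let $c(s,d)$ and $t(s,d)$ be the expected cost and time until this regeneration.

The actual costs and times of these periods have uniformly bounded conditional second moments. By the strong law for martingales, their sums over $N$ periods differ from the sums of $c$ and $t$ by $o(N)$ almost surely. By the Borel--Cantelli lemma, the $N$-th period itself contributes $o(N)$. Since $t$ is bounded away from zero, the two mean-payoffs agree almost surely under every controller. Dividing $c$ and $t$ by a common exponential bound puts them in $[0,1]$ without changing the ratio.

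\smallskip\noindent\textbf{Assumption~\ref{a1}.}
With $\bar P_a=\mathrm{Id}+G_a/\lambda$ we have
\[
e^{xG_a}=\sum_{j\geq0}e^{-\lambda x}\frac{(\lambda x)^j}{j!}\bar P_a^{\,j}.
\]
The support is the same for all $x>0$. Each positive entry is witnessed by a term with $j$ below the number of states of the ACTMC. For all our distributions, $Z_a\in[1/2,1]$ with probability at least $1/5$, and then $\ell_a/2\leq d(a)Z_a\leq u_a$. Since $\lambda u_a$ counts towards the size, this gives an explicit lower bound $2^{-\mathrm{poly}}$ on the positive entries of $\Pi_d$. Before scaling, $t(s,d)\geq(1-e^{-\lambda\ell_a/2})/(5\lambda)$ for $s\in S_a$, and $t(s,d)\geq1/\lambda$ for $s\in\Soff$. So the times have a lower bound of the same form.

\smallskip\noindent\textbf{Assumption~\ref{a2}.}
For a deterministic ringing time $x$, the probabilities, costs and times are affine in the entries of $e^{xG_a}$ and $\int_0^xe^{zG_a}\,dz$, with rational coefficients of polynomial length. They are thus Lipschitz in $x$ with an exponential constant. Since $\Ex[Z_a]\leq1$, the data are Lipschitz in $d$ with the same constant. By Assumption~\ref{a1}, an absolute error $\delta$ in a positive entry is a relative error of at most $\delta/p$. So a rational grid of exponential size in $D$ suffices. The data at a grid point can be computed to any exponential precision in exponential time, by truncating the series and the tail of $Z_a$ and integrating numerically. Entries known to be zero are kept at zero, and rows are renormalized.

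\smallskip\noindent\textbf{Assumption~\ref{a3}.}
The function $x\mapsto\Ex[e^{xZ_aG_a}]$ is real-analytic on an open interval containing $[0,\infty)$. Indeed, it is entire for bounded $Z_a$ and for Weibull shapes $k\geq2$, and it equals $(\mathrm{Id}-xG_a)^{-1}$ for $k=1$. Its Taylor coefficients at $0$ are $\Ex[Z_a^j]G_a^j/j!$, and all these moments are positive. Since $\ell_a<u_a$, a linear functional is constant on the values of this function over $[\ell_a,u_a]$ if and only if it vanishes on all $G_a^j$ with $j\geq1$. The affine hull of these values is therefore
\[
\mathrm{Id}+\operatorname{span}\{G_a^j:j\geq1\}.
\]
By the Cayley--Hamilton theorem, powers up to the number of states suffice.

The parameters of different alarms vary independently. So for each $o$ we obtain in polynomial time rational matrices that span the same space as $\{M_{d,o}:d\in D\}$. The expression $zM_h\mathbf 1$ is multilinear in the factors of $M_h$, so $L$ depends only on these spans. It can thus be computed as in (b).\qed

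\end{document}
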